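# Recovering from Selection Bias with Ignorability Statements Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrections for selection bias are commonly derived from a causal diagram, although the standard formulas use only those independencies that involve the selection indicator. In this paper, we ask what can be recovered from an arbitrary list of such statements. We give a polynomial-time algorithm that is complete for one biased study, with any unmeasured variables and any external data. It remains complete for any number of biased studies, provided that a variable shared by two studies is recorded by both. Some of the recoverable quantities are stationary distributions of Markov chains, and we show that no fixed formula of sums, products and quotients expresses them. Finally, we obtain a complete condition of the same kind for causal effects.

## Introduction

Selection bias arises when the chance that a unit enters the data depends on the quantities under study. If $S=1$ indicates entry, the analyst sees $P(v\mid S=1)$ and wants some feature of $P(v)$. The usual bridge between the two is an *ignorability statement* $(S\perp W\mid Z)$, which gives $P(w\mid z)=P(w\mid z,S=1)$. A pollster may believe, for instance, that among people of equal education, responding is unrelated to income.

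Bareinboim, Tian, and Pearl (2014), henceforth BTP, read such statements from a causal diagram. Without external data, they show that $P(y\mid x)$ is recoverable exactly when $X$ separates $Y$ from $S$. With external data, they give a sufficient condition (their Theorem 2), show that a recursive procedure RC does not improve on it (their Theorem 4), and leave its necessity unproved.

These formulas rest on ignorability statements only, whereas a diagram also describes how all the other variables relate to one another. Our pollster may be unable to supply that description. We are led to ask exactly what the statements themselves allow one to recover.

To see that the answer goes beyond adjustment, consider three registries. The first records $V_1,V_2$ and selects on $V_1$, the second records $V_2,V_3$ and selects on $V_2$, and the third records $V_3,V_1$ and selects on $V_3$. There is no unbiased margin from which to start. Yet the registries supply the three conditionals in

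$$P(v_1')=\sum_{v_1,v_2,v_3}P(v_1'\mid v_3)\,P(v_3\mid v_2)\,P(v_2\mid v_1)\,P(v_1),\tag{1}$$

and when these are positive, only one distribution $P(v_1)$ solves the equation. We will show that, for a broad class of problems including that of BTP, this is the only operation that must be added to the ordinary rules of probability.

### Related work and our contributions

Three lines of work bear on the question. The first assumes a graph. Correa, Tian, and Bareinboim (2019) prove completeness of an algorithm for causal effects without external data, and give a sound algorithm with it. Chen and Mooij (2026) treat ancestral graphs, with the selected population as the target. For several data sources, Tikka, Hyttinen, and Karvanen (2021) search over derivations in the do-calculus, which Kivva, Novik, and Kiyavash (2026) show to be incomplete when the inputs are arbitrary margins.

The second concerns implication among independence statements, which is undecidable in general (Li 2023). The closest precedent is due to Sagiv and Walecka (1982). They characterize, by reachability in a graph of sets, the implications among embedded multivalued dependencies in databases that share a fixed component. Our graph of statements adapts theirs. Studený (1992) used cycles of independencies about one variable to rule out a finite axiomatization. We assume positivity, as BTP do. This creates further consequences and requires positive counterexamples.

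The third concerns distributions specified by their conditionals (Gelman and Speed 1993; Arnold, Castillo, and Sarabia 2001), where the usual target is the full joint distribution. That a cycle of conditionals fixes a stationary law is familiar there and underlies Gibbs sampling. Lemma 1 below is this known idea.

Our contribution is completeness. We address three problems:

1. **Implication:** Which ignorability statements follow from a given list?
2. **Recoverability:** Given biased studies, each with its own list, and unbiased tables, when is $P(y\mid x)$ determined?
3. **Causal effects:** When do statements about entry into a treatment arm determine $P(y\mid do(x))$?

The main result is Theorem 2, which answers the second problem. Its main difficulty is that a study's statements may mention variables the study does not record. To our knowledge, no complete criterion was previously available for arbitrary lists, even with one study and one table.

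## Consequences of Ignorability Statements

Let $V$ be a finite set of variables. Throughout, $X,Y\subseteq V$ are disjoint, $Y$ is nonempty, and $B=X\cup Y$. For $Z\subseteq A\subseteq V$, we write $[A\mid Z]$ for $(S\perp A\setminus Z\mid Z)$, and call $A$ its *scope* and $Z$ its *base*.

**Definition 1 (Implication).** *A model of a list $\Sigma$ consists of finite state spaces and a distribution over $V$ and a binary $S$ that satisfies $\Sigma$ and has $P(v,S=1)>0$ for all $v$. The list implies a statement if the statement holds in all its models.*

Write $Q(v)=P(v\mid S=1)$. Any pair of positive distributions $P,Q$ arises in this way, by taking $P(S=1\mid v)=cQ(v)/P(v)$ with $c$ small. The statement $[A\mid Z]$ says that $P(a\mid z)=Q(a\mid z)$, or equivalently that $P(a)/Q(a)$ depends only on $z$. The state spaces are not fixed in advance, and our counterexamples use this freedom.

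We first extend eq. (1) to overlapping sets.

**Lemma 1.** *Suppose $Z_i\cup Z_{i+1}\subseteq A_i$ for $i=1,\dots,m$, with $Z_{m+1}=Z_1$, and let $Z_0=Z_1\cap\dots\cap Z_m$. For positive $P$, the conditionals $P(a_i\mid z_i)$ determine $P(a_1\mid z_0)$ as a rational function.*

*Proof.* Fix $z_0$ and consider only assignments extending it. From $P(a_i\mid z_i)$ we obtain the transition matrix $P(z_{i+1}\mid z_i)$. An entry is positive exactly when $z_i$ and $z_{i+1}$ agree on their shared variables. The matrix carries $P(z_i\mid z_0)$ to $P(z_{i+1}\mid z_0)$, so $P(z_1\mid z_0)$ is stationary for the product of the $m$ matrices.

This product is positive. Given assignments $z,z'$ to $Z_1$, extend $z'$ to a full assignment $v'$. Let $z_i$ follow $z$ on $Z_1\cap\dots\cap Z_i$ and follow $v'$ on the rest of $Z_i$. Then $z_1=z$, $z_{m+1}=z'$, and consecutive assignments agree on shared variables.

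A positive stochastic matrix has a unique stationary distribution, which is rational in its entries by Cramer's rule. Multiplying it by $P(a_1\mid z_1)$ gives the result. □

The lemma suggests the following procedure, $\mathrm{Reduce}(\Sigma)$:

1. Draw an arc from $[A\mid Z]$ to $[A'\mid Z']$ whenever $Z'\subseteq A$.
2. In each strongly connected component, replace every base by the intersection of the bases in that component.
3. Repeat steps 1 and 2 until nothing changes.

Every round but the last shrinks a base, so the procedure takes polynomial time. We say that a list *covers* $(Y\mid X)$ if it contains a statement $[A\mid Z]$ with $Z\subseteq X$ and $B\subseteq A$.

**Theorem 1.** *The lists $\Sigma$ and $\mathrm{Reduce}(\Sigma)$ have the same models. Moreover, $\Sigma$ implies $(S\perp Y\mid X)$ if and only if $\mathrm{Reduce}(\Sigma)$ covers $(Y\mid X)$.*

*Proof.* Starting at any statement, take a closed walk through all statements of its component. Since $P$ and $Q$ share the conditionals along the walk, Lemma 1 shows that they share the conditional produced by step 2. Conversely, a statement implies everything it covers, by conditioning and marginalizing. This proves the first claim and sufficiency. Necessity is proved in the Appendix. □

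For example, suppose a single study satisfies $(S\perp V_2\mid V_1)$, $(S\perp V_3\mid V_2)$ and $(S\perp V_1\mid V_3)$. All three bases become empty. Every pair of variables is therefore unbiased, while the triple need not be.

## Recoverability from Several Sources

Suppose now that there are $k$ biased studies of one population. Study $j$ has an indicator $S_j$, a list $\Sigma_j$ of statements about $S_j$, and a set $M_j$ of recorded variables. We are also given any number of *tables*, that is, sets $T$ for which $P(t)$ is known. The empty set always counts as a table.

**Definition 2 (Recoverability from statements).** *A model consists of positive distributions $P,Q_1,\dots,Q_k$ on common finite state spaces such that $(P,Q_j)$ satisfies $\Sigma_j$. Its data are the margins $Q_j(m_j)$ and the tables $P(t)$. The distribution $P(y\mid x)$ is recoverable if any two models with the same data agree on it.*

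With one study and one table, this is Definition 2 of BTP with a list in place of the diagram.

Statements about different indicators can be combined, because each one that lies within its study's recorded variables reveals a conditional of the same $P$. We form the *pooled list* $\Sigma^*$ as follows:

1. For each $[A\mid Z]$ in $\mathrm{Reduce}(\Sigma_j)$ with $Z\subseteq M_j$, put $[A\cap M_j\mid Z]$ in a common list.
2. Add $[T\mid\emptyset]$ for each table $T$.
3. Apply Reduce to the common list.

Let $U_j$ consist of $M_j$ and the variables mentioned in $\Sigma_j$. Completeness will use the condition

$$U_i\cap U_j\subseteq M_i\cap M_j\quad\text{for all }i\ne j.\tag{2}$$

It holds automatically for a single study, and also whenever each study records the variables it mentions. It places no restriction on the tables.

**Theorem 2.** *If $\Sigma^*$ covers $(Y\mid X)$, then $P(y\mid x)$ is recoverable, and for given state spaces it is a rational function of the data.*

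*If $\Sigma^*$ does not cover $(Y\mid X)$ and (2) holds, then $P(y\mid x)$ is not recoverable. In that case, for every $\eta>0$ there are two models with the same data whose distributions of $Y$ given $x$ are at total variation distance greater than $1-\eta$ for every $x$.*

*Proof.* By Theorem 1, each entry $[A\mid Z]$ created in steps 1 and 2 has $P(a\mid z)$ available from the data. By Lemma 1, every round of step 3 preserves this property. A covering entry then gives $P(y\mid x)=P(b\mid z)/P(x\mid z)$. The second part is proved in the Appendix. □

In words, a polynomial-time test either yields an estimand or shows that there are data for which the answer is almost entirely undetermined.

One might hope to replace the stationary distributions by expressions of the usual kind. Call a formula *elementary* if it is a fixed finite expression built from given probabilities and positive constants by addition, multiplication, division and summation over the values of a variable. The estimands produced by RC are of this kind.

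**Theorem 3.** *No elementary formula in $P(v_2\mid v_1)$, $P(v_3\mid v_2)$ and $P(v_1\mid v_3)$ equals $P(v_1)$ for all positive $P$ on all finite state spaces.*

*Proof.* Suppose the formula contains $d$ occurrences of its inputs. By induction on the formula, changing each input entry by a factor in $[1/3,3]$ changes the output by a factor in $[3^{-d},3^d]$, whatever the state spaces.

Let $V_1,V_2,V_3$ take values $a,b,c\in\{1,\dots,n\}$, and put $e=(a-b)^2+(b-c)^2+(c-a)^2$. Let $f$ equal $a$, $b$ or $c$ according as $|a-b|$, $|b-c|$ or $|c-a|$ is largest, with ties broken arbitrarily. Let $P$ and $P'$ be proportional to the weights $\tau^e$ and $2^f\tau^e$, and let $\tau\to0$.

For fixed $a,b$, the sums over $c$ are dominated by the integers nearest $(a+b)/2$. At these values $f=a$ if $|a-b|\ge2$, and $|f-a|\le1$ otherwise. The ratio of the second weight of $(a,b)$ to the first therefore has a limit in $[2^{a-1},2^{a+1}]$. For $a$ alone, the sums are dominated by $b=c=a$, and the ratio tends to $2^a$.

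Hence $P'(b\mid a)/P(b\mid a)\in[1/3,3]$ for small $\tau$, and the same argument applies to the other two conditionals. But $P(V_1=1)\to1/n$, while $P'(V_1=1)\to1/(2^n-1)$. For large $n$ the ratio exceeds $3^d$, a contradiction. □

Condition (2) cannot simply be dropped from Theorem 2. Let study 1 record $\{Y,W\}$, with $(S_1\perp H\mid W)$ and $(S_1\perp Y\mid H)$. Let study 2 record $\{Y,H\}$, with $(S_2\perp H\mid Y)$, and let $\{W,H\}$ be a table. The pooled list does not cover $(Y\mid\emptyset)$. However, $Q_1(h)=\sum_wP(h\mid w)Q_1(w)$ is available, and

$$P(y)=Q_1(y)\Big/\sum_h Q_2(h\mid y)\,\frac{Q_1(h)}{P(h)}.$$

## Recoverability from One Study with External Data

We now specialize to one study, with list $\Sigma$ and recorded set $M$, where Theorem 2 applies without restriction.

**Corollary 1.** *$P(y\mid x)$ is recoverable if and only if one of the following holds:*

*(a) $B$ is contained in a table;*

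*(b) $B\subseteq M$ and $\Sigma$ implies $(S\perp Y\mid X)$;*

*(c) there are sets $C_1,\dots,C_m\subseteq M$, with $C_1$ contained in a table and $C_m=B$, such that $\Sigma$ implies $(S\perp C_{i+1}\setminus C_i\mid C_i)$ for all $i<m$.*

*In case (c), $P(x,y)$ is given by the recursion*

$$P(c_{i+1})=\sum_{c_i\setminus c_{i+1}}P(c_{i+1}\setminus c_i\mid c_i,S=1)\,P(c_i).\tag{3}$$

*Proof.* Sufficiency is immediate. For necessity, consider step 3 of the pooling. Every statement has an arc to every table, so the statements reachable from the tables form one component, whose bases become empty. Arcs among the remaining statements were already arcs of $\mathrm{Reduce}(\Sigma)$, so their bases do not change. No new arcs enter these statements, and the procedure stops.

If an unchanged statement covers $(Y\mid X)$, we have (b), and if a table does, we have (a). Otherwise the covering statement is reachable from a table. The bases along such a path, as they stood before step 3, followed by $B$, give (c). □

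Thus a conditional that may be biased can be recovered only when the whole of $P(x,y)$ can.

The recursion cannot in general be shortened to a single adjustment. With the statements $(S\perp V_{i+1}\mid V_i)$ for $i<n$, all variables recorded, and the table $\{V_1\}$, eq. (3) recovers $P(v_n)$. For $n\ge3$, Theorem 1 shows that the list implies neither $(S\perp V_n)$ nor $(S\perp V_n\mid V_1)$. For lists read from a diagram the recursion does collapse, as in Theorem 4 of BTP.

**Corollary 2.** *Let $\Sigma$ consist of all d-separations $(S\perp W\mid Z)$ in a directed acyclic graph on $V\cup\{S\}$. Let $T$ be the given table, and put $C=T\cap M\cap An(B\cup\{S\})$. Then $P(y\mid x)$ is recoverable from $\Sigma$ if and only if either $B\subseteq T$, or $B\subseteq M$ and the graph satisfies $(S\perp Y\mid X)$ or $(S\perp B\setminus C\mid C)$.*

*Proof.* We use two standard facts. Some positive binary distribution has exactly the independencies of the graph (Meek 1995), so $\Sigma$ implies only d-separations. Also, d-separation is equivalent to separation in the moral graph of the ancestors of the sets involved (Lauritzen et al. 1990).

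It suffices to show that (c) gives $(S\perp B\setminus C\mid C)$. Let $H_D$ be the moral graph of $An(D\cup\{S\})$. Say that $D$ *screens* if every path from $B$ to $S$ in $H_B$ meets $D$, endpoints included. We claim that if $D$ screens and $(S\perp D\setminus E\mid E)$, then $E$ screens.

Let $N$ be the component of $S$ in $H_B-D$. Each node of $N$ has a directed path to $S$ or to $B$, and in the latter case the path meets $D$. So $N\subseteq An(D\cup\{S\})$. Consider an edge of $H_B$ with an endpoint in $N$. Its other endpoint lies in $N\cup D$, and so does any common child responsible for the edge. It is therefore an edge of $H_D$. A path from $B$ to $S$ uses only such edges after its last node in $D$, so it must meet $E$. This proves the claim.

Since $C_m=B$ screens, so does $C_1$, and hence so does $C$. As $C\subseteq An(B\cup\{S\})$, this is the required d-separation. □

When $X\subseteq T$ and $Y$ is a single variable outside $T$, this is the condition in Theorem 2 of BTP. That condition is therefore necessary for *every* method justified by the diagram's ignorability statements alone.

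Other independencies of a diagram can give more. Take the graph with $Y\to W\to S$ and $W\leftarrow H\to X\leftarrow H'\to S$, with $M=V$ and $T=\{X,W\}$. The condition fails, but $(Y\perp X)$ yields $P(y\mid x)=\sum_wP(y\mid w,S=1)P(w)$.

## Recoverability of Causal Effects

In this section $X$ is a treatment and $Y$ an outcome. The potential outcome $Y_x$ is seen only in units that are both selected and treated with $x$. Let $S_x$ indicate the event $\{S=1,X=x\}$, and let $V$ consist of $Y_x$ and covariates.

We assume only that $Y=Y_x$ when $X=x$, that $P(v,S_x=1)>0$, and that a list $\Sigma$ of statements about $S_x$ holds. The study records $X$, $Y$ and some covariates in all its arms, and the tables concern covariates.

**Corollary 3.** *$P(y\mid do(x))=P(Y_x=y)$ is recoverable if and only if there are sets $C_1,\dots,C_m$ of recorded covariates, with $C_1$ contained in a table, such that $\Sigma$ implies $(S_x\perp C_{i+1}\setminus C_i\mid C_i)$ for $i<m$ and $(S_x\perp Y_x\mid C_m)$. In that case*

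$$P(y\mid do(x))=\sum_{c_m}P(y\mid x,c_m,S=1)\,P(c_m),\tag{4}$$

*where $P(c_m)$ is computed by eq. (3) with $S_x$ in place of $S$.*

*Proof.* Apply Corollary 1 to the arm $S_x=1$, with $B=\{Y_x\}$. Case (a) cannot occur, and case (b) is the chain with $m=1$ and $C_1=\emptyset$. In case (c), keep the sets that precede the first one containing $Y_x$.

It remains to check that the other arms do not help. In each of two counterexample models $(P,Q)$, let $X$ be uniform and independent of $V$. In every arm, set $Y=Y_x$ and select with probability $cQ(v)/P(v)$. Every arm then has the same data as arm $x$, so the two models still agree on all the data. □

For $m=1$, eq. (4) is the selection-backdoor formula of BTP.

## Conclusions

We have characterized what ignorability statements allow one to recover when no diagram is assumed. Theorem 1 decides their consequences. Theorem 2 decides recoverability in polynomial time, for one study with arbitrary external tables and for several studies satisfying (2). Theorem 3 shows that the stationary distributions in the estimands cannot be replaced by elementary formulas. We leave open the case of several studies that violate (2), and the case of state spaces fixed in advance. In both, our condition remains sufficient.

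## Appendix: Proofs of Necessity

### Ranking the bases

Call a list *reduced* if Reduce leaves it unchanged. Statements with equal bases always lie in one component, so the components of a reduced list correspond to its distinct bases. Order the components so that arcs never lead upward, and rank the nonempty bases $1,2,\dots$ accordingly. The empty base, if present, receives an arc from every statement and has rank 0. Then:

**(R)** Every base contained in the scope of $[A\mid Z]$ has rank at most that of $Z$.

**Lemma 2.** *Suppose a reduced list does not cover $(Y\mid X)$. After possibly appending $[B\mid B]$, the list is still reduced, and the highest-ranked base contained in $B$ is not contained in $X$.*

*Proof.* If some $[A\mid Z]$ has $Z\subseteq B\subseteq A$, then $Z$ is that base by (R). Since the query is not covered, $Z\not\subseteq X$.

Otherwise append $[B\mid B]$. A simple cycle through it and some old statement would enter from an $[A\mid Z]$ with $B\subseteq A$ and leave to an $[A'\mid Z']$ with $Z'\subseteq B$. Then $Z'\subseteq A$, so these two statements already lie in one component. This gives $Z=Z'\subseteq B\subseteq A$, a contradiction. The list is therefore reduced, and by (R) the base in question is $B$. □

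### Splitting bits among variables

We use the standard secret-sharing device of splitting a bit among a designated set (Benaloh and Leichter 1990). Take finitely many bits with values $\pm1$, each with a nonempty *owner* $K\subseteq V$. Independently for each bit, give the variables in its owner $\pm1$ shares, uniform subject to their product being the bit. Each variable is the tuple of its shares and one further fair coin.

A bit is *visible* in $A$ if its owner is contained in $A$. Any proper subset of a bit's shares is uniform whatever the bit. So a positive law $p$ on the bits induces a positive law on $V$, whose margin on $A$ is the $p$-probability of the bits visible in $A$ times a constant independent of $p$.

By the *ratio* of two laws on a set of bits we mean the ratio of their margins there. We obtain:

**(S)** Two induced laws satisfy $[A\mid Z]$ if their ratio on the bits visible in $A$ is a function of the bits visible in $Z$.

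Note also that if the ratio on a set $F$ is a function of $F_0\subseteq F$, it is the same function on every set between $F_0$ and $F$.

### Proof of necessity in Theorem 1

Apply Lemma 2 to $\mathrm{Reduce}(\Sigma)$. Let $L_1,\dots,L_N$ be the nonempty bases in order of rank, and let $L_\ell$ be the highest one contained in $B$.

Introduce bits $t=(t_\ell,\dots,t_N)$, where $t_r$ has owner $L_r$. They form a Markov chain $t_N\to\dots\to t_\ell$ in which each step changes sign with a small probability $\theta>0$. Under the law $\pi^+$, $t_N=+1$ with probability $1-\theta$. Under $\pi^0$, $t_N$ is fair. Thus $\pi^0$ is invariant under $t\mapsto-t$, and $\pi^+(t_\ell=+1)\ge1-N\theta$.

The two laws have the same transitions, so their ratio on any nonempty set of bits is a function of the highest one. By (R), the scope of a statement either sees no bit, or the highest bit it sees is owned by its base. By (S), the induced pair $(P,Q)$ satisfies the list.

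The only bit visible in $B$ is $t_\ell$, and none is visible in $X$. So $t_\ell$ is a function of $(X,Y)$ that is independent of $X$. For small $\theta$ its law differs under $P$ and $Q$, and $(S\perp Y\mid X)$ fails. □

### Proof of the second part of Theorem 2

The set $B$ lies in no table, since the query is not covered. Suppose first that it lies in no $M_j$ either. Take a single bit with owner $B$, equal to $+1$ with probability $1-\theta$ in one model and $\theta$ in the other, and let $Q_j=P$ for all $j$. All statements hold, the data agree, and the distance is $1-2\theta$.

We may therefore assume that $B$ lies in some $M_j$. Apply Lemma 2 to $\Sigma^*$, and construct $t,\pi^+,\pi^0$ for this list as above. The owner of each $t$-bit lies in some $M_i$. By (2), a $t$-bit visible in $U_j$ is then visible in $M_j$.

The plan is to give $t$ the law $\pi^+$ in the population and the symmetric law $\pi^0$ in every study. We add further bits to enforce each $\Sigma_j$, while keeping the recorded data symmetric in $t$.

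**Step 1: one study.** Fix $j$. Let $K_1,K_2,\dots$ be the nonempty bases of $\mathrm{Reduce}(\Sigma_j)$ in order of rank. Starting from $(p,q)=(\pi^+,\pi^0)$, we add bits $s_1,s_2,\dots$ with owners $K_1,K_2,\dots$, without changing the laws of earlier bits. Call $s_r$ *recorded* if $K_r\subseteq M_j$. We maintain two properties:

- **(I)** Under both $p$ and $q$, the vector of recorded bits is independent of $t$.
- **(II)** Once $s_r$ is added, the hypothesis of (S) holds for every statement $[A\mid K_r]$ of $\mathrm{Reduce}(\Sigma_j)$.

By (R), later bits are not visible in $A$, so (II) persists. A statement $[A\mid\emptyset]$ needs no attention. Its scope sees no $s$-bit by (R), and it sees no $t$-bit because $\Sigma^*$ contains $[A\cap M_j\mid\emptyset]$.

To add $s_r$, we choose positive laws $p^\circ,q^\circ$ on the existing bits and set

$$p_{\rm new}(\cdot,+1)=\frac{p-\gamma q^\circ}{1-\gamma^2},\qquad p_{\rm new}(\cdot,-1)=\frac{\gamma(q^\circ-\gamma p)}{1-\gamma^2},$$

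$$q_{\rm new}(\cdot,+1)=\frac{\gamma(p^\circ-\gamma q)}{1-\gamma^2},\qquad q_{\rm new}(\cdot,-1)=\frac{q-\gamma p^\circ}{1-\gamma^2}.$$

For small $\gamma>0$ these are positive, and summing over $s_r$ returns $p$ and $q$. Suppose that, on a set $F$ of existing bits, the margins satisfy $p=\rho p^\circ$ and $q^\circ=\rho q$ for some function $\rho$. Substitution gives

$$p_{\rm new}/q_{\rm new}=\rho\,\gamma^{-s_r}\quad\text{on }F\cup\{s_r\}.\tag{5}$$

*Case $K_r\not\subseteq M_j$.* Take $p^\circ=p$ and $q^\circ=q$. Then (5) holds with $\rho=1$ and $F$ the set of all existing bits, which gives (II). The new bit is not recorded, so (I) is unaffected.

*Case $K_r\subseteq M_j$.* Each statement $[A\mid K_r]$ contributed $[A\cap M_j\mid K_r]$ to the common list. These entries have equal bases, so they stay in one component throughout the reduction. They appear in $\Sigma^*$ with a common base $L\subseteq K_r$.

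Let $t'$ be the $t$-bits whose rank is at most that of $L$, and put $\rho=\pi^+(t')/\pi^0(t')$. If $t'$ is empty, then $\rho=1$. Otherwise $\rho$ is a function of the $t$-bit owned by $L$, which is visible in $K_r$. Writing $s=(s_1,\dots,s_{r-1})$, take

$$p^\circ(t,s)=\pi^0(t)\,p(s\mid t'),\qquad q^\circ(t,s)=\pi^+(t)\,q(s\mid t').$$

On $F=(t',s)$ we have $p=\rho p^\circ$ and $q^\circ=\rho q$, so (5) applies. A $t$-bit visible in $A$ is visible in $A\cap M_j$, and so belongs to $t'$ by (R) for $\Sigma^*$. The bits visible in $A$ therefore lie in $F\cup\{s_r\}$. The right side of (5) depends only on bits visible in $K_r$, and (II) follows.

For (I), let $s'$ be the recorded bits in $s$. By (I) at the previous stage, the margins of $p$ and $q^\circ$ on $(t,s')$ are $\pi^+(t)p(s')$ and $\pi^+(t)q(s')$. The margin of $p_{\rm new}$ on $(t,s',s_r)$ is thus $\pi^+(t)$ times a function of $(s',s_r)$. In the same way, the margins of $q$ and $p^\circ$ share the factor $\pi^0(t)$, and so does that of $q_{\rm new}$. This proves (I).

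Denote the final laws by $p_j(t,s^j)$ and $q_j(t,s^j)$.

**Step 2: all studies.** Let $P$ and $Q_j$ be induced, respectively, by

$$\pi^+(t)\prod_ip_i(s^i\mid t)\qquad\text{and}\qquad q_j(t,s^j)\prod_{i\ne j}p_i(s^i).$$

For $i\ne j$, condition (2) shows that any bit of $s^i$ visible in $U_j$ is a recorded bit of study $i$. By (I), the recorded bits of the studies other than $j$ are independent of $(t,s^j)$ under both displayed laws, and they have the same joint distribution under both. They cancel from the ratio on the bits visible in any scope of $\Sigma_j$. By Step 1 and (S), $(P,Q_j)$ satisfies $\mathrm{Reduce}(\Sigma_j)$, and hence $\Sigma_j$.

**Step 3: the second model.** Replace $t$ by $-t$ in all these laws. Each ratio depends on the same bits as before, so the result is again a model.

The two models have the same data. No $t$-bit is visible in a table $T$, because $\Sigma^*$ contains $[T\mid\emptyset]$, so the tables agree. The bits visible in $M_j$ are $t$-bits and recorded bits. Under $Q_j$, the vector $t$ is independent of all recorded bits and has the symmetric law $\pi^0$, so the margins $Q_j(m_j)$ agree.

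Finally, no $t$-bit is visible in $X$. Since $X$ lies in some $M_j$, it sees only recorded bits, and these are jointly independent of $t$ in the population. Hence $X$ is independent of $t_\ell$. Given any $x$, the event $t_\ell=+1$ is an event about $Y$. Its probability is at least $1-N\theta$ in the first model and at most $N\theta$ in the second. Taking $\theta<\eta/(2N)$ completes the proof. □
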